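\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[The price of memory in recursive estimation]
{The exact price of memory in the recursive estimation of a parametric deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

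\begin{abstract}
Two independent streams of observations have the same unknown density, up to a
parametric deformation. We determine how well the parameter can be estimated by a
procedure which reads the data once and keeps $B$ bits. Firstly, for densities of
Sobolev smoothness $s>1$, the best procedure loses an amount of Fisher information
equivalent to an explicit constant times $B^{-2(s-1)}$, when $B$ lies between
$\log n$ and a power of the sample size $n$. This loss is the squared error of an
optimal $B$-bit code for the score. It is attained by a Robbins-Monro algorithm.
Secondly, for rough densities of exponent $1/2<s<1$, the memory changes the rate
itself: the minimax quadratic risk is of order $n^{-1}B^{-2(1-s)}$ until $B$ is
about $n^{1/(2s+1)}$. Finally, we show that the threshold $1/2$ cannot be lowered.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
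\section{INTRODUCTION}

Two samples which describe the same phenomenon rarely have the same distribution.
A change of instrument or of population distorts the scale of measurement, and the
distortion must be estimated before the samples can be compared. The normalization
of microarrays is a familiar example \cite{Bo}. When the distortion belongs to a
parametric family, one can estimate it by aligning the empirical distributions in
Wasserstein distance, as in \cite{AC} and \cite{dB}. These methods keep the samples
in memory.
\vskip .1in
Fraysse, Lescornel and Loubes \cite{FLL} proposed to use instead a Robbins-Monro
algorithm \cite{RM}, which reads each observation once and stores a single number.
They proved that its error is negligible with respect to $n^{-1/2}$. In their model,
however, each variable is observed together with its own image, so that the noise
of the algorithm vanishes at the true parameter. When the samples come from
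different individuals, only their distributions are related. One then observes
\begin{equation}\label{model}
(\varepsilon_i,X_i),\qquad X_i=\varphi_\theta(\varepsilon_i'),\qquad 1\le i\le n,
\end{equation}
where the family $(\varphi_t)$ is known and all the $\varepsilon_i$,
$\varepsilon_i'$ are independent with an unknown density $f$. Can an estimator of
$\theta$ be both recursive and efficient in this model?
\vskip .1in
Each of the two difficulties is harmless when it comes alone. If $f$ is known, a
recursion on one number attains the Cram\'er-Rao bound \cite{Sa}. If $f$ is unknown
and the data are stored, efficient estimators of a shift have been known since the
works of Stein \cite{St} and Beran \cite{Be}. Dalalyan, Golubev and Tsybakov
\cite{DGT} even found the exact second order term of the minimax risk for a shift in
white noise. When both difficulties are present, one may use a fixed contrast, as in
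\cite{BF}, or an estimate of the score whose size grows with $n$, as Fabian
\cite{Fa} did for root finding. To our knowledge, no earlier result says how much
must be stored.
\vskip .1in
Our first result answers this question with the exact constant. Let $J$ be the
Fisher information, so that the efficient variance is $2/(nJ)$. Over a Sobolev ball
of order $s>1$ and radius $R$, the best guarantee that a one-pass procedure with $B$
bits can offer is
\[
\E\big[(\wh\theta_n-\theta)^2\big]\le\frac{2}{n(J-\Delta)},\qquad
\Delta\sim4R^2\Big(\frac{(s-1)V}{\pi B\log2}\Big)^{2(s-1)},
\]
where $V$ depends explicitly on the deformations and equals $1$ for shifts. An
optimal procedure spends nearly all of its memory on a code for $f$ and then runs a
Robbins-Monro algorithm. No scheme which buffers observations, sketches them or
cycles through frequencies can improve the constant.

Our second result concerns rough densities, of exponent $s<1$, for which $J$ is
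infinite. Here one may hope to recover the fast convergence found in \cite{FLL}. For
$1/2<s<1$, we show that the minimax quadratic risk is of order $n^{-3/(2s+1)}$ with
unlimited memory, but only $n^{-1}B^{-2(1-s)}$ with a smaller memory $B$. Thus the
optimal estimation of one real parameter requires a memory polynomial in $n$. For
$s<1/2$, on the contrary, $O(\log n)$ bits are enough to gain a power of $n$ over
the parametric rate.
\vskip .1in
Inference with finite memory goes back at least to Hellman and Cover \cite{HC}; see
the survey \cite{BOS}. The lower bounds of \cite{SD} and \cite{Ra} concern
high-dimensional targets, and the sharp constant of Zhu and Lafferty \cite{ZL}
concerns the storage of an estimated function. In our problem the answer fits in
$O(\log n)$ bits, and the obstruction comes from the nuisance parameter. Our proofs
borrow several ideas. Cutting a stream into blocks is classical \cite{AMS}. The
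trace bound in Section 7.3 is in the spirit of Barnes, Han and \"Ozg\"ur \cite{BHO},
and our decoupling of the data from $f$ is inspired by the common randomness
argument of \cite{HLPS}. The sharp entropy of ellipsoids is found in \cite{Do} and
\cite{LP}. The new point is that what the memory knows about $f$ and what it knows
about the recent data draw on one budget, and that the loss of Fisher information is
bounded below in terms of the sum of these two quantities.
\vskip .1in
Section 2 presents the model and the procedures. The results for smooth and rough
densities are stated in Sections 3 and 4, and examples follow in Section 5. The
upper bounds are proved in Section 6 and the lower bounds in Section 7.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DESCRIPTION OF THE MODEL AND THE PROCEDURES}

In order to avoid conditions on the tails, we suppose that the variables in
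\eqref{model} take their values in the circle $\T=\R/\mathbb Z$. We write
$\|\cdot\|$ for the norm of $L^2(\T)$, $\|g\|_f^2=\int g^2f$, and $|\cdot|$ for the
Euclidean norm. A prime on a function is a derivative in the space variable. The
parameter belongs to $\Theta=[a;b]$, and we assume that
\begin{equation}\label{a1}\tag{A1}
\begin{gathered}
(t,x)\mapsto\varphi_t(x)\text{ is }C^\infty\text{ on }\Theta\times\T,\\
\text{and each }\varphi_t\text{ is an increasing diffeomorphism of }\T.
\end{gathered}
\end{equation}
Define the velocity $v_t=\partial_t\varphi_t/\varphi_t'$ and, as in \cite{FLL}, the
registered variables $Z_i(t)=\varphi_t^{-1}(X_i)$. Then $Z_i(\theta)=\varepsilon_i'$
and $\partial_tZ_i(t)=-v_t(Z_i(t))$. If $f$ is positive and $f'\in L^2$, the score of
$\theta$ in $X_i$ is $\ell(\varepsilon_i')$, and the Fisher information is $J$, where
\begin{equation}\label{score}
\ell=-\frac{(v_\theta f)'}{f},\qquad J=J(\theta,f)=\|\ell\|_f^2 .
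\end{equation}

We fix a positive $C^\infty$ density $f_0$. Identifiability is ensured by the
following hypothesis.
\begin{equation}\label{a2}\tag{A2}
\text{For some }h_0\in C^\infty(\T),\qquad
\partial_t\int h_0(\varphi_t(x))f_0(x)\,dx>0\quad\text{on }\Theta.
\end{equation}
Let $\cU$ be the set of densities with $\|f-f_0\|_\infty\le\delta$. Here $\delta>0$
is fixed, and small enough that both $f$ and the derivative in \eqref{a2}, computed
with $f$, are bounded away from zero on $\cU$. This derivative equals
$\int(h_0\circ\varphi_\theta)\ell f$ at $t=\theta$, so $J$ is also bounded away from
zero.

A \emph{procedure with $B$ bits} is a recursion
\[
M_i=F_i(M_{i-1},\varepsilon_i,X_i)\in\{0,1\}^B,\qquad \wh\theta_n=G(M_n)\in\Theta,
\]
with $M_0$ fixed. The measurable maps $F_i$ and $G$ are arbitrary. They may depend on
$n$, on the model, and on a random seed independent of the data, which is not
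counted in the memory. We denote the set of these procedures by $\cA_n(B)$.

Our estimators all end with the same algorithm. Given a smooth function $g$, a
closed interval $\Theta'\subset\Theta$ and $\lambda>0$, choose $t_0\in\Theta'$ and set
\begin{equation}\label{RMA}
t_i=\pi_{\Theta'}\Big(t_{i-1}+\frac{g(Z_i(t_{i-1}))-g(\varepsilon_i)}{\lambda i}\Big).
\end{equation}
Here $\pi_{\Theta'}$ is the projection on $\Theta'$, followed by a rounding to a grid
of $\Theta'$ with mesh $n^{-10}$. The contrast
$\mu(t)=\E[g(Z_1(t))-g(\varepsilon_1)]$ satisfies
\begin{equation}\label{slope}
\mu(\theta)=0,\qquad -\partial_t\mu(t)=\E\big[(v_tg')(Z_1(t))\big].
\end{equation}

\begin{lem}\label{lemRM}
Assume that $\theta\in\Theta'$ and that, for all $t\in\Theta'$,
\[
\lambda\le-\partial_t\mu(t)\le\Lambda,\qquad
\Var\big(g(Z_1(t))-g(\varepsilon_1)\big)\le\sigma^2 .
\]
Then, for all $1\le N\le n$,
\[
\E\big[(t_N-\theta)^2\big]\le\frac{\sigma^2}{N\lambda^2}
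+\Big(\frac{\Lambda|\Theta'|}{\lambda N}\Big)^2+Cn^{-8}.
\]
\end{lem}

The iterate $t_i$ takes only $O(\log n)$ bits. The best choice of $g$ is the unknown
function $\ell$, and the memory is needed to store an approximation of it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ESTIMATION OF $\theta$ FOR SMOOTH DENSITIES}

Let $s>1$, $\alpha=s-1$ and $R>0$. For a function $u$ with complex Fourier
coefficients $u_l$, put $|u|_s^2=\sum_l|2\pi l|^{2s}|u_l|^2$. We consider the class
\[
\cS=\big\{f\in\cU:\ \big|\sqrt f-\sqrt{f_0}\big|_s\le R\big\}.
\]
The smallest loss of information that can be guaranteed with $B$ bits is
\[
\Delta_n(B)=\inf_{\cA_n(B)}\ \sup_{\theta\in\Theta,\ f\in\cS}
\Big(J(\theta,f)-\frac{2}{n\,\E[(\wh\theta_n-\theta)^2]}\Big).
\]

\begin{thm}\label{thsmooth}
Assume \eqref{a1} and \eqref{a2}, and let
$V=\max_{t\in\Theta}\int|v_t|^{1/\alpha}$. There exists $\kappa>0$, depending only on
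$s$, such that if $B/\log n\to\infty$ and $B\le n^\kappa$, then
\begin{equation}\label{main}
\Delta_n(B)\sim\Delta^*(B):=4R^2\Big(\frac{\alpha V}{\pi B\log2}\Big)^{2\alpha}.
\end{equation}
The lower bound only requires $B\to\infty$ and $B\le n^\kappa$.
\end{thm}

\begin{proof}
See Sections 6.3 and 7.2.
\end{proof}

\begin{rem}
Up to terms of lower order, $-\ell\sqrt f$ ranges over a translate of the ellipsoid
$\{2v_\theta u':|u|_s\le R\}$. By \cite{LP} and \eqref{weyl} below, $\Delta^*(B)$ is
equivalent to the squared radius of the best covering of this ellipsoid by $2^B$
balls of $L^2$, for the worst $\theta$. The price of memory is therefore given by
Kolmogorov's entropy.
\end{rem}

\begin{rem}
First order efficiency is attainable, uniformly on $\cS$, as soon as
$B/\log n\to\infty$. However, a recursion on a fixed number of registers of
$O(\log n)$ bits loses at least a fraction of order $(\log n)^{-2\alpha}$ of the
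information, whatever its contrast and its steps.
\end{rem}

\begin{rem}
We do not optimize $\kappa$. Moreover, only the memory carried from one observation
to the next is counted, and we make no claim on the running time of the code which
attains the exact constant.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ESTIMATION OF $\theta$ FOR ROUGH DENSITIES}

Now let $0<s<1$, and let $P_k$ be the orthogonal projection on trigonometric
polynomials of degree at most $k$. The densities of exact exponent $s$ are described by
\[
\cR=\big\{f\in\cU:\ R^{-1}k^{1-s}\le\|(P_kf)'\|\le Rk^{1-s}
\text{ for all }k\ge R\big\},
\]
where $R$ is a large enough constant. Up to constants, the condition means that
$\|f(\cdot+y)-f\|$ is of order $|y|^s$ for small $y$. The minimax risk is
\[
\cM_n(B)=\inf_{\cA_n(B)}\ \sup_{\theta\in\Theta,\ f\in\cR}
\E\big[(\wh\theta_n-\theta)^2\big].
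\]
Roughness is useless where the deformation does not move, so we add the hypothesis
\begin{equation}\label{a3}\tag{A3}
v_t(x)\ne0\quad\text{for all }(t,x)\in\Theta\times\T .
\end{equation}

\begin{thm}\label{through}
Assume \eqref{a1} to \eqref{a3} and $1/2<s<1$. Put $k_n=n^{1/(2s+1)}$. There exists
$C$ such that, for $n$ large enough and all $B\ge C\log n$ outside the interval
$]k_n/\log n;\,k_n\log n[$,
\begin{equation}\label{rough}
\frac{C^{-1}}{n\min(B,k_n)^{2-2s}}\le\cM_n(B)\le\frac{C}{n\min(B,k_n)^{2-2s}} .
\end{equation}
The lower bound holds for all $B\ge1$.
\end{thm}

In the excluded interval, the upper bound holds up to a power of $\log n$, because
$\cM_n$ is nonincreasing. By \eqref{rough}, no procedure with $n^{o(1)}$ bits gains a
power of $n$ over the parametric rate. This is no longer true below the exponent
$1/2$.

\begin{thm}\label{thvery}
Assume \eqref{a1} to \eqref{a3} and $0<s<1/2$. There exists $C$ such that, for $n$
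large enough and $B\ge C\log n$,
\[
\cM_n(B)\le Cn^{-1-(1-2s)/5}.
\]
\end{thm}

\begin{proof}
The two theorems are proved in Sections 6.4, 6.5 and 7.3.
\end{proof}

We do not claim that the exponent in Theorem \ref{thvery} is optimal.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{EXAMPLES}

Consider first the shifts $\varphi_t(x)=x+t$, with $\Theta=[-1/5;1/5]$ and
$f_0(x)=1+\frac12\cos2\pi x$. The three hypotheses hold with $h_0(x)=\sin2\pi x$, and
$V=1$. For $s=2$, the loss of information is equivalent to $4R^2/(\pi B\log2)^2$,
which is about $0.84\,R^2/B^2$. For $s=3/4$, the risk is of order $1/(n\sqrt B)$ until
$B$ is about $n^{2/5}$, and of order $n^{-6/5}$ afterwards.

Consider next the dilations $y\mapsto e^ty$ of the real line. The change of variable
$y=\tan\pi x$ turns them into diffeomorphisms of $\T$ with velocity
$\sin(2\pi x)/(2\pi)$, and turns the Cauchy density into $f_0=1$. Hypothesis
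\eqref{a2} holds with $h_0(x)=\sin^2\pi x$. For $s=2$, we find $V=\pi^{-2}$ and a loss
equivalent to $4R^2/(\pi^3B\log2)^2$.

The Box-Cox and arcsinh examples of \cite{FLL} do not satisfy \eqref{a1}. They would
require a study of the ends of the support, which we do not undertake.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROOFS OF THE UPPER BOUNDS}

In the proof of Theorem \ref{thsmooth}, we fix a small $\eta>0$, let $n\to\infty$, and
finally let $\eta\to0$. Constants $C$ do not depend on $\eta$, whereas $O(\cdot)$ and
$o(\cdot)$ may. We write $o_\eta(1)$ for a quantity whose upper limit in $n$, in
absolute value, tends to zero with $\eta$. Exponents in $B^{O(1)}$ depend only on $s$.
All bounds are uniform in $(\theta,f)$.

Let $E_B$ be the space of real trigonometric polynomials with frequencies in
$[\eta B;B/\eta]$. For $u\in E_B$ with $|u|_s\le1$, we have
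\begin{equation}\label{band}
\begin{gathered}
\|u\|=O(B^{-s}),\qquad\|u'\|=O(B^{-\alpha}),\\
\|u\|_\infty=O(B^{1/2-s}),\qquad\|u'\|_\infty=O(B^{1/2-\alpha}).
\end{gathered}
\end{equation}
We shall use the Weyl law of Birman and Solomyak \cite{BS}, see also \cite{Po}. For
$w\in C^\infty(\T)$, consider the operator $u\mapsto wu'$, from the functions of mean
zero with norm $|\cdot|_s$ into $L^2$. Its singular values $s_j(w)$ satisfy
\begin{equation}\label{weyl}
\lim_{j\to\infty}j^\alpha s_j(w)=\Big(\frac1\pi\int|w|^{1/\alpha}\Big)^\alpha .
\end{equation}

Our procedures consist of stages which use disjoint parts of the stream. Unless
otherwise stated, real numbers are kept with precision $n^{-10}$. If the memory
overflows, the procedure returns $a$. We say that an event is \emph{typical} if its
probability is $1-O(n^{-3})$. As $\Theta$ is bounded, the complement of a typical
event adds only $O(n^{-3})$ to the risk.

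\subsection{Proof of Lemma \ref{lemRM}}
We have $\mu(t)=-(t-\theta)\lambda_t$ with $\lambda\le\lambda_t\le\Lambda$. For
$i\ge\Lambda/\lambda$, the factor $1-\lambda_t/(\lambda i)$ lies in $[0;1-1/i]$. The
projection does not increase the distance to $\theta$. Hence
$V_i=\E[(t_i-\theta)^2]$ satisfies
\[
i^2V_i\le(i-1)^2V_{i-1}+\sigma^2/\lambda^2+Cn^{-8}.
\]
It remains to sum from $i=\lceil\Lambda/\lambda\rceil$ to $N$, and to use
$V_i\le|\Theta'|^2$ for the smaller indices. \qed

\subsection{Two preliminary lemmas}

\begin{lem}\label{pilot}
With $O(\log n)$ bits and $n_0\in[n^{2/3};n]$ observations, one can compute
$t\in\Theta$ such that typically $|t-\theta|\le Cn_0^{-1/2}\log n$.
\end{lem}

\begin{proof}
Perform $\lceil\log_2n\rceil$ bisections of $\Theta$, on batches of equal size. At a
midpoint $u$, decide according to the sign of the average of
$h_0(X_i)-h_0(\varphi_u(\varepsilon_i))$. By \eqref{a2} and Hoeffding's inequality,
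typically every wrong decision occurs at a midpoint within $Cn_0^{-1/2}\log n$ of
$\theta$. The current interval then always remains within this distance of $\theta$.
\end{proof}

The second lemma builds a code for an ellipsoid without ever holding the vector to
be coded.

\begin{lem}\label{code}
Let $D=O(B)$, $a_1\ge\dots\ge a_D>0$ and $\rho>0$, with $a_1/\rho\le B^{O(1)}$. Let
$x\in\R^D$ with $|x|=O(1)$, and suppose that its coordinates arrive in order, each
written with $O(\log B)$ bits. With a memory of $\sum_j\log_2^+(a_j/\rho)+o(B)$ bits,
one can build a description of a vector $\wh x$ such that
\[
\sum_j\max(a_j,\rho)^2(x_j-\wh x_j)^2\le\rho^2\big(|x|^2+o(1)\big).
\]
\end{lem}

\begin{proof}
Set $\wh x_j=0$ if $a_j\le\rho$. Divide the other indices into $O(\sqrt B)$
consecutive groups of size $d=\lceil\sqrt B\rceil$, the last one being completed with
zero coordinates. By a theorem of Rogers \cite{Ro}, for all $y\ge1$ the unit ball of
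$\R^d$ can be covered by $Cd^3y^d$ balls of radius $1/y$.

Read one group into a buffer, and let $j$ be its first index. Record its norm,
rounded up to a multiple $\nu$ of $1/B$. Cover the ball of radius $\nu$ by balls of
radius $\nu\rho/a_j$, record the index of a nearest centre, and clear the buffer. The
group contributes at most $\rho^2\nu^2$ to the error, and $\sum\nu^2\le|x|^2+o(1)$.

The record takes $d\log_2(a_j/\rho)+O(\log B)$ bits. Except for the first group,
$d\log_2(a_j/\rho)$ is at most the sum of the $\log_2(a_i/\rho)$ over the preceding
group. The first group, the buffer and the remaining terms take
$O(\sqrt B\log B)$ bits in all.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thsmooth}}
Put $r=\sqrt f$. Lemma \ref{pilot} with $n_0=\lceil n^{2/3}\rceil$ gives a point $t$
such that typically $|t-\theta|\le n^{-1/4}$.

\emph{Step 1. Access to the coefficients of $r$.} If $\|\psi\|_\infty\le B^{O(1)}$, the
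integral $\int r\psi$ can be estimated within $B^{-s-1}$ as follows. Cut $\T$ into
$B^{O(1)}$ equal arcs. For one arc after another, count the $\varepsilon_i$ which fall
in the arc in a fresh batch of size $B^{O(1)}$. Take the square root of the resulting
density estimate, and add the contribution of the arc to one accumulator.

The functions $r$ are uniformly H\"older of order $1/2$. By Hoeffding's inequality,
the required accuracy is thus reached with probability at least $1-e^{-B}$, if the
exponents are large enough. This takes $O(\log n)$ bits. We shall estimate $O(B)$
integrals, so typically all the estimates are accurate. They use less than $n^{2/3}$
observations if $\kappa$ is small. In both applications of Lemma \ref{code} below,
$a_1/\rho=O(B^s)$, so that the estimation errors are absorbed in its term $o(1)$.

\emph{Step 2. Coding of $r$.} Write $r=r_1+r_2+r_3$, where $r_2\in E_B$, and $r_1$ and
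$r_3$ contain the lower and the higher frequencies.

Let $c_1,c_2,\dots$ be the real Fourier coefficients of $r_1$, ordered by frequency.
Apply Lemma \ref{code} with $x_j=j^sc_j$, $a_j=j^{-s}$ and $\rho=B^{-s}$. With
$C\eta\log(1/\eta)B+o(B)$ bits, we obtain a polynomial $\wh r_1$ of degree less than
$\eta B$ such that $\|r_1-\wh r_1\|\le CB^{-s}$. Consequently,
$\|(r_1-\wh r_1)'\|\le C\eta B^{-\alpha}$.

Next, choose a basis $(\psi_j)$ of $E_B$, orthonormal for $|\cdot|_s$, such that the
functions $v_t\psi_j'$ are orthogonal in $L^2$ with nonincreasing norms $\sigma_j$.
For $B$ large enough, uniformly in $t$ and $j$,
\[
\sigma_j\le a_j:=\Big(\frac{V+\eta}{\pi j}\Big)^\alpha .
\]
Indeed, by compactness, each $|v_t|$ is bounded by one of finitely many smooth
functions $w$ with $\int w^{1/\alpha}<V+\eta$. The claim follows from \eqref{weyl} for
large $j$, and from \eqref{band} for bounded $j$.

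The coordinate vector $x$ of $r_2$ satisfies $|x|\le R+o(1)$, because $\sqrt{f_0}$ is
smooth. Apply Lemma \ref{code} to it with
\[
\rho=a_{D_0},\qquad D_0=\big\lfloor(1-\sqrt\eta)B\log2/\alpha\big\rfloor .
\]
Since $\sum_{j\le D_0}\log(D_0/j)\le D_0$, this takes at most $(1-\sqrt\eta)B+o(B)$
bits. We obtain $\wh r_2\in E_B$ with
\[
\|v_t(r_2-\wh r_2)'\|\le\rho(R+o(1)),\qquad|r_2-\wh r_2|_s\le R+o(1).
\]
For $\eta$ small and $n$ large, the two codes and $O(\log n)$ working bits fit in $B$
bits.

Finally, $\|r_3'\|\le C(\eta/B)^\alpha$ and $\|r_3\|_\infty=O(B^{1/2-s})$. Therefore
$\wh r=\wh r_1+\wh r_2$ typically satisfies
\begin{equation}\label{rhat}
4\|v_t(r-\wh r)'\|^2\le(1+o_\eta(1))\Delta^*(B),\qquad
\|r-\wh r\|_\infty=O(B^{1/2-s})=o(B^{-\alpha}).
\end{equation}

\emph{Step 3. The Robbins-Monro stage.} By \eqref{rhat}, $\wh r$ is bounded away from
zero. Put $g=-2v_t\wh r\,'/\wh r-v_t'$. As $\ell=-2v_\theta r'/r-v_\theta'$, we have in
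$L^2$
\[
(\ell-g)r=-2v_t(r-\wh r)'+2v_t\wh r\,'\,\frac{r-\wh r}{\wh r}+O(|t-\theta|).
\]
Hence $\|\ell-g\|_f^2\le d_n$, for a deterministic
$d_n=(1+o_\eta(1))\Delta^*(B)$. Let $A=\int v_\theta g'f=\int g\ell f$. Then
$A=J+o(1)$, and projecting $\ell$ on the line spanned by $g$ gives
\begin{equation}\label{proj}
A^2/\|g\|_f^2\ge J-d_n .
\end{equation}

The function $g$ and its first two derivatives are bounded by $B^{O(1)}$. Take
$\Theta'=\Theta\cap[t-n^{-1/4};t+n^{-1/4}]$. If $\kappa$ is small, \eqref{slope} shows
that, for all $u\in\Theta'$,
\[
-\partial_u\mu(u)=A+o(n^{-1/5}),\qquad
\Var\big(g(Z_1(u))-g(\varepsilon_1)\big)\le2\|g\|_f^2+o(n^{-1/5}).
\]
The average $\wh A$ of $(v_tg')(\varepsilon_i)$ over $n_0$ new observations is
typically $A+o(n^{-1/5})$. Run \eqref{RMA} with $\lambda=\wh A-n^{-1/5}$ on the
remaining $n-O(n^{2/3})$ observations. Lemma \ref{lemRM} and \eqref{proj} yield
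\[
\frac n2\,\E\big[(\wh\theta_n-\theta)^2\big]\le\frac1{J-d_n}+O(n^{-1/5}).
\]
Since $J$ is bounded above and below on $\cS$, we get
$\Delta_n(B)\le d_n+O(n^{-1/5})$. The last term is $o(B^{-2\alpha})$ for small
$\kappa$, and we conclude by letting $\eta\to0$. \qed

\subsection{Proof of the upper bound in Theorem \ref{through}}
Let $k=\lfloor c\min(B,k_n)\rfloor$, where $c$ is a small constant. The first quarter
of the stream and Lemma \ref{pilot} give $t$ such that typically $|t-\theta|=o(1/k)$.

In the second quarter, we estimate the $2k$ nonconstant real Fourier coefficients of
$P_kf$ by empirical means. If $B\le k_n/\log n$, we treat them in at most
$\lceil\log n\rceil$ successive groups, using $O(k+\log n)$ working bits. By
Hoeffding's inequality, typically each error is
$O(n^{-1/2}\log n)=o(k^{-s-1/2})$. If $B\ge k_n\log n$, we treat them all at once. The
norm of the error is then the supremum of an empirical process over functions with
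bounded variance and supremum norm $O(\sqrt k)$, and its mean is at most
$C\sqrt{k/n}$. By Talagrand's inequality \cite{Ta}, it is typically at most
$C\sqrt{k/n}\le Cc^{s+1/2}k^{-s}$.

Each estimate is stored as an integer multiple $z_j$ of $c_1k^{-s-1/2}$. For $c$ and
$c_1$ small, the resulting polynomial $\wh f$ typically satisfies
$\|\wh f-P_kf\|\le k^{-s}/(4\pi R)$. Then
$\|(\wh f-P_kf)'\|\le\frac12\|(P_kf)'\|$, so that
\begin{equation}\label{fhat}
\|\wh f\,'\|\le Ck^{1-s},\qquad\int\wh f\,'(P_kf)'\ge\frac{k^{2-2s}}{2R^2}.
\end{equation}
In particular $\sum_j(jz_j/k)^2\le Ck$. A self-delimiting code for the $z_j$ therefore
has length at most
\[
C\sum_{j\le2k}\log(2+|z_j|)\le
C\sum_{j\le2k}\Big(1+\log\frac{2k}j+\frac{j|z_j|}k\Big)\le Ck .
\]
The whole memory is at most $B$ if $c$ is small and $B\ge C\log n$.

Put $g=-\wh f\,'/v_t$. Then $\|g\|\le Ck^{1-s}$, $\|g'\|\le Ck^{2-s}$ and
\[
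\int v_tg'f=\int\wh f\,'(P_kf)'+O(k^{1-s}).
\]
Let $f^u$ be the density of $Z_1(u)$. The linear map $f\mapsto f^u-f$ is bounded on
$L^2$, and has norm $O(|u-\theta|)$ from $H^1$ to $L^2$. Summation over dyadic blocks
gives $\|f-P_mf\|\le Cm^{-s}$ on $\cR$. Splitting $f$ at a frequency $m$ of order
$|u-\theta|^{-1}$, we obtain $\|f^u-f\|\le C|u-\theta|^s$.

Take $\Theta'=\Theta\cap[t-c_2/k;t+c_2/k]$. By \eqref{slope}, for $u\in\Theta'$,
\[
\Big|\partial_u\mu(u)+\int v_tg'f\Big|\le C\|g'\|(c_2/k)^s\le Cc_2^sk^{2-2s}.
\]
For $c_2$ small, \eqref{fhat} shows that Lemma \ref{lemRM} applies to the second half
of the stream with $\lambda=k^{2-2s}/(4R^2)$, $\Lambda=C\lambda$ and
$\sigma^2=C\lambda$. The risk is thus at most $C/(nk^{2-2s})$. \qed

\subsection{Proof of Theorem \ref{thvery}}
Let $k=\lfloor n^{1/5}\rfloor$, and obtain $t$ as in Section 6.4. As $\psi$ ranges over
the $2k$ nonconstant real Fourier basis functions of degree at most $k$,
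\[
\sum_\psi\Big(\int\psi'f\Big)^2=\|(P_kf)'\|^2\ge R^{-2}k^{2-2s}.
\]
Estimate these integrals one after another in the second quarter of the stream, and
keep only the largest in absolute value. Typically all the errors are
$O(k\sqrt{k\log n/n})=o(1)$. With $O(\log n)$ bits, we thus find $\psi$ and a sign such
that $\pm\int\psi'f\ge ck^{1/2-s}$.

Take $g=\pm\psi/v_t$ and $\Theta'=\Theta\cap[t-n^{-2/5};t+n^{-2/5}]$. The first two
derivatives of $g$ are $O(k^2)$, so $-\partial_u\mu(u)=\pm\int\psi'f+O(1)$ on
$\Theta'$. Lemma \ref{lemRM} with $\lambda=ck^{1/2-s}/2$, $\Lambda=Ck$ and $\sigma^2=C$
gives the result. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROOFS OF THE LOWER BOUNDS}

We denote by $H$ the entropy, by $I$ the mutual information and by $\mathrm{KL}$ the
Kullback-Leibler divergence, all in nats. The bounds on Fisher information below
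hold for each value of the random seed. We therefore condition on the seed
throughout and omit it from the notation.

\subsection{The budget of a recursion}
Let $\omega$ be a random vector. Given $\omega$, let $Y_1,\dots,Y_n$ be independent
with density $p_\omega$ on $\T^2$, and suppose that they are read by a procedure with
$B$ bits. Assume that, for a fixed density $p$ and some $0<\eta<1$,
\[
p_\omega\ge(1-\eta)p,\qquad\int\frac{(p_\omega-p)^2}{p}\le\chi^2 .
\]
Write $p_\omega=(1-\eta)p+\eta q_\omega$. We can generate each $Y_i$ by tossing an
independent coin. With probability $1-\eta$, we draw it from $p$ independently of
$\omega$, and we call it \emph{clean}. Otherwise we draw it from $q_\omega$.

Cut the stream into blocks of length $T$, the last one being possibly shorter. Let
$m_b$ be the state of the memory after block $b$, with $m_0=M_0$. Let $W_b$ be the list
of the positions and values of the observations of block $b$ which are not clean.
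Put $\cC_b=(m_{b-1},W_b)$, and let $\cG$ be the $\sigma$-algebra generated by $\omega$
and all the $(W_b,m_b)$. Note that $M_n$ is $\cG$-measurable.

\begin{lem}\label{budget}
\textup{(i)} Given $\omega$, the earlier blocks and $\cC_b$, the clean observations of
block $b$ are independent with density $p$. Given $\cG$, the clean parts of the
different blocks are independent, and that of block $b$ has the same law as given
$(\cC_b,m_b)$.

\textup{(ii)} We have $I(\omega;W_b)\le T\chi^2/\eta$ and
$I(\omega;\cC_b)\le B\log2+T\chi^2/\eta$. Moreover, for any number $q$ of initial
blocks,
\begin{equation}\label{tele}
\frac1q\sum_{b=1}^q\big(I(\omega;\cC_b)+H(m_b\mid\cC_b)\big)
\le B\log2+\frac{T\chi^2}{\eta}.
\end{equation}
\end{lem}

\begin{proof}
Given $\omega$ and all the $W_b$, the clean observations are independent with density
$p$. Prescribing all the states imposes one constraint on each block. The constraint
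on block $b$ is determined by $(m_{b-1},W_b,m_b)$ and involves only the clean
observations of this block. This proves (i).

Next,
$I(\omega;W_b)\le T\eta\,\E[\mathrm{KL}(q_\omega\|p)]\le T\chi^2/\eta$. As $m_{b-1}$ and
$W_b$ are independent given $\omega$,
\[
I(\omega;\cC_b)\le I(\omega;m_{b-1})+T\chi^2/\eta .
\]
On the other hand, (i) implies that
\[
H(m_b\mid\cC_b)=H(m_b\mid\cC_b,\omega)\le H(m_b\mid\omega)\le B\log2-I(\omega;m_b).
\]
Adding these inequalities, we obtain a telescoping sum, and $I(\omega;m_0)=0$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thsmooth}}
Fix $\theta_0\in\,]a;b[$ such that $v=v_{\theta_0}$ satisfies
$\int|v|^{1/\alpha}\ge V-\eta$. Note that $V>0$ by \eqref{a2}. Put $r_0=\sqrt{f_0}$ and
$D=\lfloor B\log2/\alpha\rfloor$.

\emph{Step 1. The prior.} As in Section 6.3, let $(\psi_j)$ be a basis of $E_B$,
orthonormal for $|\cdot|_s$, such that the $v\psi_j'$ are orthogonal with
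nonincreasing norms $\sigma_j$. Restricting the operator $u\mapsto vu'$ to $E_B$ removes
one part of rank at most $2\eta B$ and one part of norm at most $C(\eta/B)^\alpha$.
Hence $\sigma_j\ge s_{j+\lceil2\eta B\rceil}(v)-C(\eta/B)^\alpha$. By \eqref{weyl},
\begin{equation}\label{geo}
\sigma_D\ge cB^{-\alpha},\qquad
\Big(\prod_{j\le D}\sigma_j\Big)^{1/D}\ge(1-o_\eta(1))\Big(\frac{eV}{\pi D}\Big)^\alpha .
\end{equation}
Let $\omega$ be uniform on the ball of radius $R_1=(1-\eta)R$ in $\R^D$, and set
\[
u=\sum_{j\le D}\omega_j\psi_j,\qquad U=\frac{2u}{r_0}-2\int r_0u,\qquad
f_\omega=f_0(1+U).
\]
Independently, let $\tau$ have a $C^1$ density $\varpi$, supported by
$|\tau|\le1/\log n$, with Fisher information $O(\log^2n)$. Define diffeomorphisms
$\Phi_\tau$ by
\[
\partial_\tau\Phi_\tau=-\tfrac12\,v_{\theta_0+\tau}\circ\Phi_\tau,\qquad
\Phi_0=\mathrm{id}.
\]
We take $\theta=\theta_0+\tau$, and we take for $f$ the image of $f_\omega$ by
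$\Phi_\tau$.

Let us check that $f\in\cS$ for large $n$. By \eqref{band}, $\|U\|_\infty\to0$, so
$f\in\cU$. The product inequality in $H^s$ gives
$\|U^j\|_{H^s}\le C^j\|U\|_\infty^{j-1}\|U\|_{H^s}$. Expanding the square root, we
find $\sqrt{f_\omega}=r_0+u+o(1)$ in $H^s$. The function $\sqrt f$ is the image of
$\sqrt{f_\omega}$ by the operator
$y\mapsto(y\circ\Phi_\tau^{-1})\sqrt{(\Phi_\tau^{-1})'}$. This operator moves $r_0$ by
$O(|\tau|)$ in $H^s$. Its norm on $H^s$ is $1+O(|\tau|)$, by differentiation for integer
$s$ and by interpolation in general. As $\|u\|_{H^s}\le R_1+o(1)$, we obtain
$|\sqrt f-r_0|_s\le R_1+o(1)$.

\emph{Step 2. Reduction to a conditional variance.} Write
$\varepsilon_i=\Phi_\tau(\xi_i)$ and $X_i=\varphi_\theta(\Phi_\tau(\xi_i'))$, where the
$\xi_i$, $\xi_i'$ have density $f_\omega$. Let $w=(v_\theta\circ\Phi_\tau)/\Phi_\tau'$.
The families $\Phi_\tau$ and $\varphi_{\theta_0+\tau}\circ\Phi_\tau$ have velocities
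$-w/2$ and $w/2$. By \eqref{score}, the score of $\tau$ in the whole stream is
\[
L=\frac12\sum_{i=1}^n\big(\ell_\omega(\xi_i')-\ell_\omega(\xi_i)\big),\qquad
\ell_\omega=-\frac{(wf_\omega)'}{f_\omega}.
\]
A change of variable gives $\|\ell_\omega\|_{f_\omega}^2=J(\theta,f)=J$, and $J$ tends
uniformly to $J(\theta_0,f_0)$. The score of $\tau$ in $M_n$ is
$\bar L=\E[L\mid\tau,\omega,M_n]$. Given $(\tau,\omega)$, it is centred with variance
$nJ/2-\cD$, where
\[
\cD=\E\big[\Var(L\mid\tau,\omega,M_n)\mid\tau,\omega\big].
\]

Suppose that the loss of information of the procedure is at most $\Delta$ on
$\Theta\times\cS$. We may assume that $0\le\Delta\le\Delta^*(B)$. We use the weighted
van Trees argument \cite{GL}. With $\zeta=\partial_\tau\log\varpi(\tau)$, an integration
by parts gives $\E[(\wh\theta_n-\theta)(\bar L+\zeta)]=1$. Since
$\E[(J-\Delta)(\wh\theta_n-\theta)^2]\le2/n$, the Cauchy-Schwarz inequality leads to
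\[
1\le\frac2n\,\E\Big[\frac{nJ/2-\cD+\zeta^2}{J-\Delta}\Big]
=1+\E\Big[\frac{\Delta-2\cD/n+2\zeta^2/n}{J-\Delta}\Big].
\]
As $\cD\ge0$ and the denominator tends uniformly to a positive constant,
\begin{equation}\label{vT}
\Delta\ge(1-o(1))\frac2n\,\E[\cD]-O\Big(\frac{\log^2n}n\Big).
\end{equation}
From now on $\tau$ is fixed, and all the estimates are uniform in $\tau$.

\emph{Step 3. Decomposition into blocks.} The procedure may be regarded as reading
$Y_i=(\xi_i,\xi_i')$. Apply Lemma \ref{budget} with $p_\omega=f_\omega\otimes f_\omega$,
$p=f_0\otimes f_0$ and $T=B^2$. By \eqref{band}, its hypotheses hold for large $n$, with
$T\chi^2=O(B^{2-2s})=o(1)$. Let $L_b$ be the part of $L$ which comes from the clean
pairs of block $b$, and let $q=\lfloor n/T\rfloor$. By part (i) of the lemma,
\begin{equation}\label{sumvar}
\E[\cD]\ge\E[\Var(L\mid\cG)]\ge\sum_{b=1}^q\E\big[\Var(L_b\mid\omega,\cC_b,m_b)\big].
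\end{equation}

Put $\ell_0=-(wf_0)'/f_0$ and $h=(v\psi_j'/r_0)_{j\le D}$. Since $\|w-v\|_\infty\to0$,
\eqref{band} gives, in $L^2$ and uniformly in $\omega$,
\[
\ell_\omega=\ell_0-\frac{wU'}{1+U}=\ell_0-2\langle\omega,h\rangle+o(B^{-\alpha}).
\]
Call a random variable \emph{negligible} if its second moment is $o(TB^{-2\alpha})$. Up
to a negligible term, $L_b=L_b^0-\langle\omega,S_b\rangle$, where
\[
L_b^0=\frac12\sum\big(\ell_0(\xi_i')-\ell_0(\xi_i)\big),\qquad
S_b=\sum\big(h(\xi_i')-h(\xi_i)\big),
\]
and the sums run over the $T_b$ clean pairs of the block. We enlarge the conditioning
in \eqref{sumvar}, replacing $m_b$ by $\widetilde m_b=(m_b,\lfloor B^sL_b^0\rfloor)$.
This determines $L_b^0$ up to a negligible term. As $|L_b^0|\le CT$, it adds only
$O(\log B)$ to the entropy.

The terms of $S_b$ are centred, and their norm is at most $\beta=O(B^{1/2-\alpha})$ by
\eqref{band}. Their covariance is
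$\Sigma=2(\mathrm{diag}(\sigma_j^2)-\bar h\bar h^{\mathsf T})$, where $\bar h=\int hf_0$.
An integration by parts shows that $|\bar h|=O(B^{-s})=o(\sigma_D)$. Hence
\begin{equation}\label{Sigma}
\Sigma\ge(2-o(1))\,\mathrm{diag}(\sigma_j^2).
\end{equation}

We now use a theorem of Zhai \cite{Zh}. If $S$ is the sum of $N$ independent copies of
a centred vector of $\R^D$, with covariance $\Sigma$ and norm at most $\beta$, then $S$
can be coupled with $\Gamma\sim\mathcal N(0,\Sigma)$ in such a way that
\[
\E\big[|S-\sqrt N\,\Gamma|^2\big]\le25D\beta^2(1+\log N)^2 .
\]
Given the positions of the clean pairs, construct such a vector $\Gamma_b$ from $S_b$
and auxiliary randomness. If $T_b=0$, draw $\Gamma_b$ independently. The triple
$(T_b,S_b,\Gamma_b)$ is independent of $\omega$, and
$\E[\omega\omega^{\mathsf T}]\le(R^2/D)\,\mathrm{Id}$. Therefore
\[
\E\big[\langle\omega,S_b-\sqrt{T_b}\,\Gamma_b\rangle^2\big]
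=O(B^{1-2\alpha}\log^2B)=o(TB^{-2\alpha}).
\]
The square root of an expected conditional variance is a seminorm dominated by the
$L^2$ norm, and $\E[T_b\langle\omega,\Gamma_b\rangle^2]=O(TB^{-2\alpha})$. We may thus
remove the negligible terms and obtain
\begin{equation}\label{gauss}
\E[\cD]\ge\sum_{b=1}^q
\E\big[T_b\Var(\langle\omega,\Gamma_b\rangle\mid\omega,\cC_b,\widetilde m_b)\big]
-o(nB^{-2\alpha}).
\end{equation}

\emph{Step 4. The determinant inequality.} Given $\cC_b$, the vector $\omega$ is
independent of $(\Gamma_b,\widetilde m_b)$, and $\Gamma_b\sim\mathcal N(0,\Sigma)$.
The $b$-th term of \eqref{gauss} therefore equals $\E[T_b\tr(PQ)]$, where
\[
P=\E[\omega\omega^{\mathsf T}\mid\cC_b],\qquad
Q=\E\big[\Cov(\Gamma_b\mid\cC_b,\widetilde m_b)\mid\cC_b\big].
\]
Let $K_b$ be the divergence of the law of $\omega$ given $\cC_b$ from the prior. Let
$H_b$ be the entropy of the law of $\widetilde m_b$ given $\cC_b$. Both are nonnegative
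functions of $\cC_b$. If $\Omega$ is the volume of the ball of radius $R_1$, the law of
$\omega$ given $\cC_b$ has differential entropy $\log\Omega-K_b$. Gaussian laws maximize
the entropy for a given second moment, and $\log\det$ is concave. As in Shannon's lower
bound for the distortion, we deduce that
\[
\det(2\pi eP)\ge\Omega^2e^{-2K_b},\qquad\det Q\ge e^{-2H_b}\det\Sigma .
\]
Stirling's formula gives $\Omega^{2/D}\sim2\pi eR_1^2/D$. By the inequality of arithmetic
and geometric means,
\begin{equation}\label{amgm}
\tr(PQ)\ge D(\det P\det Q)^{1/D}
\ge(1-o(1))R_1^2(\det\Sigma)^{1/D}e^{-2(K_b+H_b)/D}.
\end{equation}

Only the sum $K_b+H_b$ appears here, and \eqref{tele} shows that
\[
\frac1q\sum_{b=1}^q\E[K_b+H_b]\le B\log2+o(B)=(\alpha+o(1))D .
\]
Since $T_b\le T$ and $\E[T_b]=(1-\eta)T$, Jensen's inequality with weights proportional
to $T_b$ gives
\[
\sum_{b=1}^q\E\big[T_b\,e^{-2(K_b+H_b)/D}\big]
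\ge(1-\eta)qT\exp\Big(-\frac{2\alpha+o(1)}{1-\eta}\Big).
\]
We combine this with \eqref{geo}, \eqref{Sigma}, \eqref{gauss} and \eqref{amgm}. As
$qT\sim n$, we arrive at
\[
\frac2n\,\E[\cD]\ge(1-o_\eta(1))\,4R^2\Big(\frac{eV}{\pi D}\Big)^{2\alpha}e^{-2\alpha}
=(1-o_\eta(1))\Delta^*(B).
\]
By \eqref{vT}, the proof of Theorem \ref{thsmooth} is complete. \qed

\subsection{Proof of the lower bound in Theorem \ref{through}}
In this proof, $k$ ranges over the powers of $2$. Let $(\omega_l)$ be independent
uniform signs, and put
\[
f=f_0+\sum_ku_k,\qquad u_k(x)=\gamma k^{-s-1/2}\sum_{k\le l<2k}\omega_l\cos2\pi lx .
\]
As $s>1/2$, we have $\sum_k\|u_k\|_\infty\le C\gamma$. Thus $f\in\cR$ for all choices of
the signs, if $\gamma$ is small and $R$ is large. For fixed $n$, the risk is continuous
in $f\in L^1$. It is therefore enough to bound the Bayes risk for a truncated series,
uniformly in the truncation. We may then suppose that $f$ is smooth.

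Fix $\theta$. The score of $\theta$ is $L=L_0+\sum_kL_k$, where
\[
L_k=-\sum_{i=1}^n\frac{(v_\theta u_k)'}{f}(\varepsilon_i'),
\]
and $L_0$ is defined in the same way with $f_0$ in place of $u_k$. When the signs are
integrated out, the score of $\theta$ in $M_n$ is $\E[L\mid M_n]$. Put
$J_k=\E[\E[L_k\mid M_n]^2]$. Clearly $J_0\le Cn$. We claim that
\begin{align}
J_k&\le Cnk^{2-2s},\label{Ja}\\
J_k&\le C(n^2k^{1-4s}+nk^{2-4s}),\label{Jb}\\
J_k&\le CnBk^{1-2s}\qquad\text{if }kB\le n.\label{Jc}
\end{align}
The first bound holds because, given the signs, $L_k$ is a sum of independent centred
variables.

\emph{Step 1. Decoupling.} Fix $k$ and condition on the signs of all the other scales.
By Jensen's inequality, it is enough to prove \eqref{Jb} and \eqref{Jc} under this
conditioning. Let $\omega\in\{-1,1\}^k$ be the remaining signs, and put
\[
\bar f=f-u_k,\qquad
h=\Big(\frac{(v_\theta\cos2\pi l\,\cdot)'}{k\bar f}\Big)_{k\le l<2k}.
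\]
Under $\bar f$, the vector $h$ is centred, its covariance is at most $C\,\mathrm{Id}$,
and $|h|\le C\sqrt k$. Apply the construction of Section 7.1 to
$Y_i=(\varepsilon_i,\varepsilon_i')$, with $p=\bar f\otimes\bar f$, $\eta=1/2$ and
$\chi^2=Ck^{-2s}$.

Given $\omega$ and the data, the pair $Y_i$ is clean with probability
$p(Y_i)/(2p_\omega(Y_i))$. Hence $L_k$ is the conditional expectation, given $\omega$ and
the data, of
\[
\widetilde L_k=-2\gamma k^{1/2-s}\sum_{i\text{ clean}}
\Big(1+\frac{u_k}{\bar f}(\varepsilon_i)\Big)\langle\omega,h(\varepsilon_i')\rangle .
\]
In particular, $\E[L_k\mid M_n]=\E[\widetilde L_k\mid M_n]$. The terms which contain
$u_k/\bar f$ are centred and independent given $\omega$, and their total second moment is
at most $Cnk^{2-4s}$. With $S=\sum_{i\text{ clean}}h(\varepsilon_i')$, we obtain
\begin{equation}\label{Jk}
J_k\le Ck^{1-2s}\,\E\big[\E[\langle\omega,S\rangle\mid M_n]^2\big]+Cnk^{2-4s}.
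\end{equation}

\emph{Step 2. Proof of \eqref{Jb}.} Take a single block of length $n$. Given $W_1$ and
all the data, the conditional mean of $\langle\omega,S\rangle$ is
$\langle\E[\omega\mid W_1],S\rangle$. As $\omega$ is sub-Gaussian, the Donsker-Varadhan
inequality and Lemma \ref{budget} give
\[
\E\big[|\E[\omega\mid W_1]|^2\big]\le2I(\omega;W_1)\le Cnk^{-2s}.
\]
Given $W_1$, the vector $S$ is centred with covariance at most $Cn\,\mathrm{Id}$. The
expectation in \eqref{Jk} is thus at most $Cn^2k^{-2s}$, which proves \eqref{Jb}.

\emph{Step 3. Proof of \eqref{Jc}.} Take $T=kB$, so that $T\chi^2\le CB$ because $s>1/2$.
Let $S_b$ be the part of $S$ which comes from block $b$, and put
\[
\bar S_b=\E[S_b\mid\cC_b,m_b],\qquad Q_b=\E[\bar S_b\bar S_b^{\mathsf T}\mid\cC_b].
\]
By Lemma \ref{budget} (i), $\E[\langle\omega,S\rangle\mid\cG]$ is the sum of the
martingale differences $\langle\omega,\bar S_b\rangle$. Consequently,
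\begin{equation}\label{mart}
\E\big[\E[\langle\omega,S\rangle\mid M_n]^2\big]
\le\sum_b\E[\omega^{\mathsf T}Q_b\,\omega].
\end{equation}

Jensen's inequality gives $0\le Q_b\le CT\,\mathrm{Id}$. Let us bound the trace of $Q_b$.
For every unit vector $y$,
\[
\log\E\big[\exp(\langle y,S_b\rangle/\sqrt k)\mid\cC_b\big]\le CT/k=CB .
\]
If the observed value of $m_b$ has probability $\varrho$ given $\cC_b$, it follows from
Jensen's inequality that $|\bar S_b|\le\sqrt k\,(CB+\log(1/\varrho))$. There are at most
$2^B$ values, so the event $\varrho\le2^{-B}e^{-x}$ has conditional probability at most
$e^{-x}$. Hence
\begin{equation}\label{trace}
\tr Q_b\le CkB^2=CTB .
\end{equation}

Let $0\le Q\le\mathrm{Id}$ be a fixed matrix, and let $\Gamma$ be a standard Gaussian
vector independent of $\omega$. Then
\[
\E\big[e^{\omega^{\mathsf T}Q\omega/4}\big]
=\E\big[e^{\langle\omega,Q^{1/2}\Gamma\rangle/\sqrt2}\big]
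\le\E\big[e^{\Gamma^{\mathsf T}Q\Gamma/4}\big]\le e^{\tr Q/2}.
\]
Apply the Donsker-Varadhan inequality to the law of $\omega$ given $\cC_b$, with
$Q=Q_b/(CT)$. By \eqref{trace} and Lemma \ref{budget} (ii),
\[
\E[\omega^{\mathsf T}Q_b\,\omega]\le2\,\E[\tr Q_b]+CT\,I(\omega;\cC_b)\le CTB .
\]
There are at most $2n/T$ blocks, so \eqref{mart} is at most $CnB$. Together with
\eqref{Jk}, this proves \eqref{Jc}.

\emph{Step 4. Summation over the scales.} Put $K=\min(B,k_n)$. If $B\ge k_n$, we use
\eqref{Ja} for $k\le k_n$ and \eqref{Jb} for $k>k_n$, noting that
$n^2k_n^{1-4s}=nk_n^{2-2s}$. If $B<k_n$, we use \eqref{Ja} for $k\le B$, \eqref{Jc} for
$B<k\le n/B$, and \eqref{Jb} for $k>n/B$. In this case,
$n^2(n/B)^{1-4s}\le nB^{2-2s}$, because $B\le n^{2/3}$. Since $1/2<s<1$, each of the
resulting geometric series is bounded by a constant times its largest term. Uniformly
in $\theta$, we obtain
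\[
\E\big[\E[L\mid M_n]^2\big]\le\Big(\sqrt{J_0}+\sum_k\sqrt{J_k}\Big)^2\le CnK^{2-2s}.
\]
Finally, take a fixed smooth prior on $\Theta$ which vanishes at the endpoints and has
finite Fisher information. By the van Trees inequality \cite{GL}, the Bayes risk is at
least $(C+CnK^{2-2s})^{-1}$. This ends the proof of Theorem \ref{through}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
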